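# Blind finite-memory jammers for linear systems controlled over packet-dropping links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controller-jammer games of Ugrinovskii and Langbort, a jammer switches the transmission regimes of a packet-dropping link while watching the plant state and the control input. This paper asks how much the jammer loses by watching neither. We consider noise-free linear time-invariant plants of order $n\ge2$ under state feedback. A randomized jammer that sees only the link and has $M$ memory states can enforce a mean-square growth rate at least $1-CM^{-2/(n-1)}$ times that of the fully informed jammer, where $C$ is an absolute constant. The losses then come from a finite Markov chain that does not react to the plant, and the bound holds even if the controller knows the law and the current state of this chain. Plants with $n-1$ inputs show that the exponent is optimal, and that finite memory need not attain the informed rate exactly. A second-order example shows that the blind jammer must in general randomize.

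## 1 Introduction and Motivation

Packet loss in a control loop is usually modeled as a random process unrelated to the plant [1]. In models of denial of service, an opponent causes the losses [2]. Gupta, Langbort and Başar [3] found that an optimal jammer drops packets when the state crosses a threshold, a behaviour that gives it away.

Ugrinovskii and Langbort [4] asked whether a jammer could instead pass for an ordinary lossy link. Their jammer chooses the transition matrix of a Markov chain of transmission regimes. They gave conditions under which its saddle-point strategy is randomized, and they left stability on an infinite horizon for future work.

This disguise is incomplete. The mixing probabilities in [4] depend on the plant state, so the loss statistics change when the controller moves the plant. Those of an ordinary link do not. We therefore ask the following question. *If a jammer can destabilize the plant, can it do so by emulating a finite Markov link that never looks at the plant, and how many states does it need?*

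We answer this for noise-free linear time-invariant plants of order $n$ with full state feedback. Let $\rho$ be the least mean-square growth rate that the controller can approach against the informed jammer.

- A blind jammer with at most $(C/\varepsilon)^{(n-1)/2}$ memory states enforces the rate $(1-\varepsilon)\rho$ (Theorem 1). This bound does not depend on the plant matrices or on the link. In particular, the answer is yes whenever $\rho>1$.
- For every $n\ge2$, the exponent $(n-1)/2$ is optimal for a plant with $n-1$ inputs (Theorem 2). At $\rho=1$ the answer can be no (Corollary 2).

The closest earlier work concerns adversarial switching. Hu, Shen and Lee [5] introduced the best stabilizing rate against an adversary who picks the mode after seeing the input, and they bounded it by seminorms. Our Definition 3 and the operator in Section 6.1 adapt their approach to a random link. Alves Lima, Della Rossa and Girard [6] characterized stabilizability under arbitrary switching by a hierarchy of matrix inequalities. For jump systems with unknown time-varying transition matrices, stability is characterized in [7] and quadratic regulation is studied in [8]. In these works, the adversary's sequence is unknown to the controller. We show that a single publicly announced Markov law is almost as harmful, and we determine the size it needs.

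Two other comparisons are useful. On a finite horizon, convex minimax arguments give a worst-case law that does not react to the controller; cf. [9]. That law depends on the initial state and the horizon, and it may use the whole history. Without control, the Berger–Wang theorem [10] says that periodic switching approaches the worst growth rate. With control, announced periodic loss patterns can all be harmless (Section 4), and finite Markov chains take their place.

Section 2 defines the two kinds of jammer. Section 3 states the main results, and Section 4 solves an example. Section 5 concludes, and the longer proofs are collected in Section 6.

**Notation.** A prime on a vector denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Time is a superscript, and $^+$ marks a value after one update. Inequalities between families of functions indexed by regimes hold pointwise in every regime.

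## 2 Adversarial Stabilization Games

### 2.1 The system setup

We use the time-invariant linear case of the model in [4]:
$$x^{t+1}=Ax^t+b^tBu^t,\qquad x^t\in\mathbb R^n,\quad u^t\in\mathbb R^m,\quad b^t\in\{0,1\}.\tag{1}$$
The link has a finite set $\mathcal F$ of regimes, and the jammer has a finite set $\mathcal A$ of actions. Under action $a$, the link moves from regime $s$ to regime $i$ with probability $P_{si}(a)$. It then passes the packet with probability $q_i$. Thus the *event* $(s^{t+1},b^t)$ has distribution
$$Q(i,1|s,a)=P_{si}(a)q_i,\qquad Q(i,0|s,a)=P_{si}(a)(1-q_i).$$

A *controller* chooses $u^t$ knowing $x^t$, $s^t$ and all earlier states, inputs, actions and events. It may be nonlinear, time-varying and randomized.

### 2.2 The game against an informed jammer

An *informed jammer* chooses $a^t$, possibly at random, knowing the same history and also $u^t$.

**Definition 1.** The rate $\rho(x,s)$ is the infimum of all $\gamma>0$ with the following property. Starting from $(x^0,s^0)=(x,s)$, some controller keeps $\gamma^{-2t}\mathbb E\|x^t\|^2$ bounded, uniformly over $t$ and over informed jammers. Put $\rho=\sup_{x,s}\rho(x,s)$. The plant is *stabilizable against the informed jammer* if $\rho<1$.

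### 2.3 Blind jammers

**Definition 2.** A *blind jammer* $J$ with $M$ memory states has a memory $z^t\in\{1,\dots,M\}$, with $z^0$ uniformly distributed. It draws
$$a^t\sim p(\cdot\,|s^t,z^t),\qquad z^{t+1}\sim\kappa(\cdot\,|s^t,z^t,a^t,s^{t+1},b^t)$$
from two fixed stochastic kernels.

The rate $\rho(J)$ is defined like $\rho$, except that the jammer is fixed to be $J$, and the controller knows $J$ and observes $z^t$ before choosing $u^t$. Let $\rho_M$ be the supremum of $\rho(J)$ over blind jammers with at most $M$ memory states.

An informed jammer can imitate a blind one, so $\rho_M\le\rho$.

### 2.4 Additional comments

Under a blind jammer, $(s^t,z^t,b^{t-1})$ is a finite homogeneous Markov chain whose law depends on neither $x^0$ nor the controller. It is a link of the kind in Section 2.1 with no choice of action left. No experiment on the plant can distinguish it from a natural link with the same transition probabilities. The design of $J$ does use $A$ and $B$.

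Replacing $A$ by $cA$, with $c>0$, multiplies all the rates above by $c$. This follows by replacing $x^t$ with $c^tx^t$ and $u^t$ with $c^{t+1}u^t$.

## 3 Blind jamming strategies

### 3.1 Expanding seminorms

For a family $\nu=(\nu_s)_{s\in\mathcal F}$ of seminorms on $\mathbb R^n$, put
$$\ell^\nu_s(x,u)=\max_{a\in\mathcal A}\Big(\sum_{i,b}Q(i,b|s,a)\,\nu_i(Ax+bBu)^2\Big)^{1/2}.\tag{2}$$
This is a seminorm in $(x,u)$.

**Definition 3.** The family $\nu$ is *$\gamma$-expanding* if $\ell^\nu_s(x,u)\ge\gamma\nu_s(x)$ for all $s,x,u$.

Given such a family, an informed jammer that always picks a maximizing action in (2) obtains
$$\mathbb E\,\nu_{s^t}(x^t)^2\ge\gamma^{2t}\nu_{s^0}(x^0)^2.\tag{3}$$
The first lemma shows that these certificates account for the rate from every initial condition, with no irreducibility or controllability assumption. Write
$$S_s(\gamma)=\{x:\rho(x,s)<\gamma\}.$$

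**Lemma 1.** *The function $\rho(x,s)$ takes finitely many values. For $0<\gamma_0<\gamma$, there is a $\gamma_0$-expanding family $\nu$ with $\ker\nu_s=S_s(\gamma)$ for every $s$. In particular, each $S_s(\gamma)$ is a subspace.*

### 3.2 Randomization replaces observation

The jammer in (3) needs both $x$ and $u$. A blind jammer will instead remember a linear functional of the state and make its square grow in expectation, without knowing its value. Let
$$\Lambda_s=\{\lambda:\lambda'x\le\nu_s(x)\text{ for all }x\}.$$
This is a symmetric convex body in $(\ker\nu_s)^\perp$, and $\nu_s(x)=\max_{\lambda\in\Lambda_s}\lambda'x$.

**Lemma 2.** *Let $\nu$ be $\gamma$-expanding and let $0<\theta\le1$. Suppose that points $\lambda_{s,1},\dots,\lambda_{s,M}\in\Lambda_s$ satisfy*
$$\theta\Lambda_s\subseteq\operatorname{conv}\{\pm\lambda_{s,z}:1\le z\le M\}\quad\text{for every }s.\tag{4}$$
*Then there is a blind jammer with $M$ memory states such that, for all $s,z,x,u$,*
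$$\mathbb E\big[(\lambda_{s^+,z^+}'x^+)^2\,\big|\,s,z,x,u\big]\ge\theta^2\gamma^2(\lambda_{s,z}'x)^2.\tag{5}$$

Tracking a dual variable and moving it by mean-preserving lotteries are familiar devices in games with incomplete information [11]. Approximating invariant bodies by polytopes is a standard tool for the joint spectral radius [12]. Here the vertices of the polytope become the memory states.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every plant (1), every link, every $\gamma>0$ and every $\varepsilon\in(0,1)$, there are a blind jammer with at most $(C/\varepsilon)^{(n-1)/2}$ memory states and a constant $c>0$ such that*
$$\mathbb E\|x^t\|^2\ge c\,\big((1-\varepsilon)\gamma\big)^{2t}\operatorname{dist}\big(x^0,S_{s^0}(\gamma)\big)^2\tag{6}$$
*for all $t$, all initial conditions and all controllers, including those that know the jammer and observe its memory.*

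Thus one blind jammer, which is not told $x^0$, succeeds from every initial condition whose informed rate is at least $\gamma$.

**Corollary 1.** *If $n=1$, then $\rho_1=\rho$. If $n\ge2$, then for every $M$,*
$$\big(1-CM^{-2/(n-1)}\big)\rho\le\rho_M\le\rho.\tag{7}$$
*If $\rho>1$, there are a blind jammer and an initial regime for which $\mathbb E\|x^t\|^2$ grows at least exponentially, under every controller and for every $x^0$ outside a proper subspace.*

*Proof:* We may assume $\rho>0$. By Lemma 1, the supremum defining $\rho$ is attained, so some $S_s(\rho)$ is a proper subspace. Theorem 1 with $\gamma=\rho$ then gives a jammer with $\rho(J)\ge(1-\varepsilon)\rho$.

For $n=1$, let $\varepsilon\to0$. For $n\ge2$, take $\varepsilon=CM^{-2/(n-1)}$; the lower bound in (7) is trivial if this is at least $1$. For the last claim, choose $\varepsilon$ with $(1-\varepsilon)\rho>1$. $\square$

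### 3.3 The memory requirement is sharp

**Theorem 2.** *For every $n\ge2$, there is a plant of order $n$ with $n-1$ inputs for which the following hold.*

*(i) There is $c_n>0$ such that, for every $M$, some link with $n$ actions has $\rho>0$ and*
$$\rho_M\le\big(1-c_nM^{-2/(n-1)}\big)\rho.$$

*(ii) For every $\alpha>2/(n-1)$, there are a link with $n$ actions and a constant $c>0$ such that $\rho>0$ and*
$$\rho_M\le(1-cM^{-\alpha})\rho\quad\text{for all }M.$$

For fixed $n\ge2$, the worst relative loss $1-\rho_M/\rho$ over plants and links therefore has exact order $M^{-2/(n-1)}$. The link in (i) grows with $M$. Part (ii) shows that the exponent in (7) cannot be raised even if $C$ is allowed to depend on the plant and the link.

**Corollary 2.** *There are a second-order single-input plant and a link such that $\rho(J)<1$ for every blind jammer with finite memory, although the plant is not stabilizable against the informed jammer.*

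*Proof:* Take $n=2$ in Theorem 2(ii) and replace $A$ by $A/\rho$. $\square$

### 3.4 Remarks on more general plants

The proofs of Lemmas 1 and 2 and Theorem 1 use only that $x^+$ is linear in $(x,u)$ for each event. These results and Corollary 1 therefore also hold for
$$x^{t+1}=A_{s^{t+1}}x^t+B_{s^{t+1}}u^t.$$
When the action selects the next regime outright, this is the adversarial switching problem of [5]. Its stabilizing rate is thus the supremum of the optimal mean-square rates over announced finite-state Markov switching laws, with the error bound (7).

## 4 Second-order plants under isolated losses

Suppose the jammer may drop any packet, but never two in a row. Take $\mathcal F=\mathcal A=\{1,2\}$, $q_1=1$ and $q_2=0$. From regime 1, action $a$ leads to regime $a$. From regime 2, both actions lead to regime 1.

**Proposition 1.** *Let $n=2$ and $m=1$. Suppose that $(A,B)$ is controllable and that $\tau=\operatorname{tr}A$ and $\delta=\det A$ are nonzero. Let $\gamma$ be the positive root of $\gamma^2+|\tau|\gamma=|\delta|$.*

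*(a) The rate is $\rho=\gamma$. Hence the plant is stabilizable against the informed jammer if and only if $|\det A|<1+|\operatorname{tr}A|$.*

*(b) The memoryless blind jammer that drops with probability $p=\gamma/(\gamma+|\tau|)$ in regime 1 has $\rho(J)=\rho$.*

*(c) Every blind jammer with deterministic kernels has $\rho(J)=0$.*

*Proof:* Choose coordinates in which $Ax=(x_2,\tau x_2-\delta x_1)'$ and $B=(0,1)'$. A delivered packet produces $x^+=(x_2,w)'$, where the controller chooses $w$ freely.

For the upper bound, take $w=\operatorname{sign}(\tau)\,\delta x_2/(\gamma+|\tau|)$. Then $|w|=\gamma|x_2|$ and $|\tau w-\delta x_2|=\gamma^2|x_2|$. Put
$$\nu_1(x)=\max\{|x_2|,\ |\tau x_2-\delta x_1|/\gamma\},\qquad\nu_2(x)=|x_2|.$$
Every possible transition satisfies $\nu_{s^+}(x^+)\le\gamma\nu_s(x)$. Hence $|x_2^t|=O(\gamma^t)$. Since $x_1^{t+1}=x_2^t$, we obtain $\rho\le\gamma$.

For the lower bound, put
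$$U_1(x)=(1-p)x_2^2+p(\tau x_2-\delta x_1)^2/\gamma^2,\qquad U_2(x)=x_2^2.$$
Apply the Cauchy–Schwarz inequality to $\delta x_2=\tau w-(\tau w-\delta x_2)$. For every $w$,
$$\delta^2x_2^2\le\Big(\frac{\tau^2}{1-p}+\frac{\gamma^2}{p}\Big)U_1(x_2,w)=(\gamma+|\tau|)^2U_1(x_2,w).$$
Thus $U_1(x_2,w)\ge\gamma^2x_2^2$. Under the jammer in (b), it follows that $\mathbb E\,U_{s^+}(x^+)\ge\gamma^2U_s(x)$ in both regimes. So $\rho(J)\ge\gamma$, which proves (a) and (b).

In (c), the controller can compute all future losses. The first two delivery times differ by some $g\in\{1,2\}$. The vectors $B$ and $A^gB$ are independent, since $A^2B=\tau AB-\delta B$. These two packets can therefore bring the state to zero. $\square$

For instance, $\tau=1$ and $\delta=6$ give $\rho=2$ and $p=2/3$. Every announced loss pattern, including the densest one, permits deadbeat control. Yet a two-state Markov link enforces the same rate as the informed jammer. Unlike in the randomizing examples of [4], no action carries a special payoff here.

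## 5 Discussion and conclusions

For the linear games considered here, observing the plant does not raise the growth rate that a jammer can approach. Randomization and memory replace observation, and order $\varepsilon^{-(n-1)/2}$ memory states are sufficient, and in the worst case necessary, for a relative loss $\varepsilon$. When $\rho>1$, hiding the state and the inputs from a jammer that knows the model cannot restore stabilizability. Nor can the attack be exposed by testing whether the losses respond to the plant.

The results concern mean-square growth rates and make no claim about finite-horizon costs or almost sure stability. The emulated link need not have the nominal statistics, so a defender who knows those statistics may still notice a change. Finally, Theorem 2 uses $n-1$ inputs. We have not determined whether single-input plants of order $n\ge3$ need as much memory.

## 6 Appendix

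### 6.1 Proof of Lemma 1

Call an event $(i,b)$ *possible at $s$* if $Q(i,b|s,a)>0$ for some $a$. For a family $K=(K_s)$ of subspaces, define the subspaces
$$Z_s=\{(x,u):x\in K_s,\ Ax+bBu\in K_i\text{ for all }(i,b)\text{ possible at }s\}.$$
Call $K$ *invariant* if, for every $s$, every $x\in K_s$ occurs in a pair of $Z_s$.

Let $K$ be invariant, and let $\mu$ be a family of seminorms on the spaces $K_s$. Formula (2) defines $\ell_s^\mu$ on $Z_s$. Put
$$(\Psi_K\mu)_s(x)=\min\{\ell_s^\mu(x,u):(x,u)\in Z_s\}.$$
The operator $\Psi_K$ maps seminorm families to seminorm families, and it is monotone and positively homogeneous. We write $\Psi$ when every $K_s=\mathbb R^n$.

The minimum is attained at some $u=O(\|x\|)$. To see this, fix a linear map $u_0$ with $(x,u_0(x))\in Z_s$. It suffices to consider $u=u_0(x)+w$, where $w$ lies in a complement of $\ker\ell^\mu_s(0,\cdot)$ within $\{w:(0,w)\in Z_s\}$. On that complement, $\ell^\mu_s(0,\cdot)$ is a norm. Any $w$ at least as good as $0$ satisfies $\ell^\mu_s(0,w)\le2\ell^\mu_s(x,u_0(x))$.

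**Step 1: an alternative.** *Let $K$ be invariant and let $\gamma>0$. If no nonzero family $\mu$ on $K$ satisfies $\Psi_K\mu\ge\gamma\mu$, then $\rho(x,s)<\gamma$ for all $s$ and all $x\in K_s$.*

Let $\mu^0=\|\cdot\|$. In each regime, let $\mu^{j+1}$ be the largest seminorm below both $\|\cdot\|$ and $\gamma^{-1}\Psi_K\mu^j$. By monotonicity, $\mu^j$ decreases to a seminorm family $\mu$.

Passing to the limit in $\gamma\mu_s^{j+1}(x)\le\ell_s^{\mu^j}(x,u)$ on $Z_s$ gives $\Psi_K\mu\ge\gamma\mu$. Hence $\mu=0$. By Dini's theorem on the unit spheres, $\mu^k\le\frac12\|\cdot\|$ for some $k\ge1$.

Now put $f^T=(\gamma^{-1}\Psi_K)^T\|\cdot\|$, and let $c_T\ge0$ be the least constant with $f^T\le c_T\|\cdot\|$. We claim that
$$f^T\le\max(c_{T-j},\dots,c_T)\,\mu^j\qquad(T\ge j).\tag{8}$$
This is clear for $j=0$. Suppose it holds for $j$, and let $\bar c=\max(c_{T-j-1},\dots,c_T)$. Then
$$f^T\le\bar c\,\|\cdot\|,\qquad f^T=\gamma^{-1}\Psi_Kf^{T-1}\le\bar c\,\gamma^{-1}\Psi_K\mu^j.$$
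Since $f^T$ is a seminorm family, $f^T\le\bar c\,\mu^{j+1}$. This proves (8).

Taking $j=k$ gives $c_T\le\frac12\max(c_{T-k},\dots,c_T)$, and therefore $c_T\le\frac12\max(c_{T-k},\dots,c_{T-1})$. Thus $c_T\to0$. Fix $T\ge1$ with $c_T<1$.

Let the controller apply the minimizers for $f^{T-1},\dots,f^0$ in turn, and then repeat. The state stays in $K$. Against any jammer, each block of $T$ steps multiplies $\mathbb E\|x\|^2$ by at most $c_T^2\gamma^{2T}$. Within a block the state grows by a bounded factor, because $u=O(\|x\|)$. Hence $\rho(x,s)\le\gamma c_T^{1/T}<\gamma$.

**Step 2: the common kernels.** Let $K_s(\gamma)$ be the intersection of $\ker\nu_s$ over all $\gamma$-expanding families $\nu$. The pointwise maximum of two such families is again $\gamma$-expanding. By finite dimensionality, a single $\gamma$-expanding family $\nu$ has $\ker\nu_s=K_s(\gamma)$ for all $s$. By (3),
$$x\notin K_s(\gamma)\ \Longrightarrow\ \rho(x,s)\ge\gamma.\tag{9}$$

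Since $\Psi\nu\ge\gamma\nu$, monotonicity shows that $\Psi\nu$ is also $\gamma$-expanding. It therefore vanishes on $K(\gamma)$. So each $x\in K_s(\gamma)$ admits an input with $\ell_s^\nu(x,u)=0$. The kernel of $\ell^\nu_s$ is exactly the space $Z_s$ associated with $K(\gamma)$, and thus $K(\gamma)$ is invariant.

The subspaces $K_s(\gamma)$ increase with $\gamma$. They are therefore locally constant outside a finite set $E\subset(0,\infty)$.

**Step 3: the converse of (9).** We show that
$$\gamma\notin E,\quad x\in K_s(\gamma)\ \Longrightarrow\ \rho(x,s)<\gamma.\tag{10}$$
Otherwise, Step 1 gives a nonzero family $\mu$ on $K=K(\gamma)$ with $\Psi_K\mu\ge\gamma\mu$. Extend each $\mu_s$ to $\mathbb R^n$ by composing it with the orthogonal projection onto $K_s$.

The function $\gamma\mu_s(x)-\ell_s^\mu(x,u)$ is Lipschitz, and it is nonpositive on $Z_s=\ker\ell_s^\nu$. Also, $\ell_s^\nu$ dominates a positive multiple of the distance to its kernel. So for some $C_0>0$,
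$$\gamma\mu_s(x)\le\ell_s^\mu(x,u)+C_0\ell_s^\nu(x,u)\qquad\text{for all }s,x,u.$$
For $\eta>0$, put $\tilde\nu=\max(\eta\mu,\nu)$. Then
$$(1+\eta C_0)\ell^{\tilde\nu}\ge\eta\ell^\mu+\eta C_0\ell^\nu\ge\gamma\eta\mu,\qquad\ell^{\tilde\nu}\ge\gamma\nu.$$
Thus $\tilde\nu$ is $\gamma/(1+\eta C_0)$-expanding and does not vanish on $K(\gamma)$. For small $\eta$, this contradicts $\gamma\notin E$.

**Step 4: conclusion.** The rates are finite, as the input $u=0$ shows. By (9) and (10), no positive number outside $E$ is a value of $\rho(x,s)$.

Given $\gamma_0<\gamma$, choose $\gamma_1\in(\gamma_0,\gamma)$ with $[\gamma_1,\gamma)\cap E=\emptyset$. The family $K(\cdot)$ is constant on this interval, so (9) and (10) give $K_s(\gamma_1)=S_s(\gamma)$. The family that Step 2 provides for $\gamma_1$ is also $\gamma_0$-expanding, and it has the required kernels. $\square$

### 6.2 Proof of Lemma 2

Fix $(s,z)$. For an event $e=(i,b)$, write $x_e=Ax+bBu$. For each action $a$, let $\mathcal C_a$ be the set of linear functionals
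$$(x,u)\mapsto\sum_eQ(e|s,a)\,t_e\,\zeta_e'x_e,\qquad\zeta_e\in\Lambda_i,\quad t_e\ge0,\quad\sum_eQ(e|s,a)t_e^2\le1.$$
The sums run over events of positive probability, so $\mathcal C_a$ is compact. It is also convex: a convex combination of $t\zeta$ and $\tilde t\tilde\zeta$ equals the same combination of $t$ and $\tilde t$ times a point of $\Lambda_i$.

Maximizing first over the $\zeta_e$ and then over the $t_e$ shows that the support function of $\mathcal C_a$ is the term indexed by $a$ in (2). Hence $\operatorname{conv}\bigcup_a\mathcal C_a$ has support function $\ell_s^\nu$. Moreover,
$$\gamma\lambda_{s,z}'x\le\gamma\nu_s(x)\le\ell_s^\nu(x,u).$$
By the separation theorem, the functional $(x,u)\mapsto\gamma\lambda_{s,z}'x$ belongs to that convex hull. So there is a probability vector $p$ such that, identically in $(x,u)$,
$$\gamma\lambda_{s,z}'x=\sum_{a,e}p_aQ(e|s,a)\,t_{a,e}\,\zeta_{a,e}'x_e,\qquad\sum_{a,e}p_aQ(e|s,a)t_{a,e}^2\le1.$$
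The Cauchy–Schwarz inequality gives
$$\gamma^2(\lambda_{s,z}'x)^2\le\sum_{a,e}p_aQ(e|s,a)(\zeta_{a,e}'x_e)^2.\tag{11}$$

Set $p(a|s,z)=p_a$. By (4), $\theta\zeta_{a,e}$ is a convex combination of the points $\pm\lambda_{i,j}$. Let $\kappa(j|s,z,a,e)$ be the total weight of $\lambda_{i,j}$ and $-\lambda_{i,j}$ in this combination. Convexity of the square gives
$$\theta^2(\zeta_{a,e}'x_e)^2\le\sum_j\kappa(j|s,z,a,e)(\lambda_{i,j}'x_e)^2.$$
Together with (11), this proves (5). Neither kernel depends on $x$ or $u$. $\square$

### 6.3 Proof of Theorem 1

We use the following theorem of Naszódi, Nazarov and Ryabogin [13].

> Let $\Lambda\subset\mathbb R^k$ be a convex body with centroid at the origin, and let $0<\eta<1/2$. There is a polytope $\Pi$ with at most $e^{C_1k}\eta^{-(k-1)/2}$ vertices such that $(1-\eta)\Lambda\subseteq\Pi\subseteq\Lambda$. Here $C_1>0$ is an absolute constant.

Put $\theta=1-\varepsilon/2$. Lemma 1 gives a $\theta\gamma$-expanding family $\nu$ with kernels $S_s(\gamma)$.

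If $k=\dim\Lambda_s\ge2$, apply the quoted theorem with $\eta=\varepsilon/2$. It gives (4) with at most $(C/\varepsilon)^{(k-1)/2}$ points, where $C=2e^{4C_1}$. If $k\le1$, one point suffices. Repeating points where necessary, we obtain (4) with a common $M\le(C/\varepsilon)^{(n-1)/2}$.

Take the jammer of Lemma 2. Inequality (5) holds for every input, so it can be iterated under any controller:
$$\mathbb E(\lambda_{s^t,z^t}'x^t)^2\ge(\theta^2\gamma)^{2t}\,\mathbb E(\lambda_{s^0,z^0}'x^0)^2\ge(\theta^2\gamma)^{2t}\,\frac{\theta^2}{M}\,\nu_{s^0}(x^0)^2.$$
The last step uses (4) and the uniform distribution of $z^0$.

The vectors $\lambda_{s,z}$ are bounded, and $\nu_s$ dominates a positive multiple of the distance to $S_s(\gamma)$. Since $\theta^2\ge1-\varepsilon$, inequality (6) follows. $\square$

### 6.4 Proof of Theorem 2

We construct links on which the jammer's best mixture encodes the direction of the plant state. This direction ranges over a fine subset of an $(n-1)$-dimensional ball. A blind jammer has only $M$ mixtures in each regime, and the controller gains in proportion to the squared mismatch.

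**Step 1: the plant and some constants.** Put $d=n-1$ and $D=n(n+1)/2$. Let $A$ be diagonal, with the first $n$ primes as its entries. Put $\sigma(x)=x_1+\dots+x_n$, and let $B$ be an $n\times d$ matrix with range $\ker\sigma$. A delivered packet can then move the state to any $w$ with $\sigma(w)=\sigma(Ax)$.

The products $A_{ii}A_{jj}$, $i\le j$, are distinct and nonzero. By the Vandermonde determinant, the forms
$$\tau_j(x)=\sigma(A^jx)^2,\qquad1\le j\le D,$$
are a basis of the quadratic forms on $\mathbb R^n$. Write $[G]_j$ for the coordinates of a form $G$ in this basis, and call $G$ *good* if they are all positive. Good forms are positive definite, and they form an open cone.

Fix a good form $G$. After scaling it, there are linear coordinates $(\sigma,y)\in\mathbb R\times\mathbb R^d$ in which $G=\sigma^2+\|y\|^2$. For small $v\in\mathbb R^d$, the form $\sigma^2+\|y-\sigma v\|^2$ is also good. The affine function $v\mapsto\sigma(A(1,v))$ is nonconstant. Replacing $G$ by one of these nearby forms, and $y$ by $y-\sigma v$, we may therefore assume $\sigma(A(1,0))\ne0$.

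Choose small $v_1,\dots,v_n$ whose convex hull is a neighbourhood of $0$, so that all the forms $G_a=\sigma^2+\|y-\sigma v_a\|^2$ are good. For a probability vector $p$, put $v(p)=\sum_ap_av_a$. Then, for a scalar $c(p)$,
$$\sum_ap_aG_a(\sigma,y)=c(p)\sigma^2+\|y-\sigma v(p)\|^2.\tag{12}$$

Choose $\delta\in(0,1]$ so that the ball $Y=\{\|y\|\le2\delta\}$ lies in $\operatorname{conv}\{v_a\}$ and $\sigma(A(1,y))\ne0$ on $Y$. Write
$$A(1,y)=g(y)\,(1,\varphi(y)).$$
The projective map $\varphi$ has a smooth inverse near the compact set $\varphi(Y)$. So there is $L\ge1$ such that, on $Y$,
$$|g|\ge1/L,\qquad\|\varphi\|\le L,\qquad\|\varphi(y)-\varphi(\tilde y)\|\ge\|y-\tilde y\|/L.\tag{13}$$

The link will have two parameters: a finite set $\Xi\subset\{\|\xi\|\le\delta\}$ and a number $\eta\in(0,\delta/L]$. Define
$$R_\xi(\sigma,y)=(\sigma,\sigma\xi+\eta y),\qquad\psi_\xi(y)=\xi+\eta\varphi(y).$$
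Then $\psi_\xi(Y)\subseteq Y$ and $R_\xi A(1,y)=g(y)(1,\psi_\xi(y))$.

Choose $C_2$ so large that $C_2G-G_a\circ R_\xi$ is good for all $a$ and all permitted $\xi,\eta$. Put
$$W(x)=2C_2G(Ax),\qquad H_{\xi,a}=2C_2G-G_a\circ R_\xi.$$
Then $H_{\xi,a}$ is good, and
$$H_{\xi,a}(Ax)\ge W(x)/2.\tag{14}$$
Finally, choose $\omega\in(0,1]$ so that $G-\omega W$ and all the forms $G_a-\omega W$ are good. None of these constants depends on $\Xi$ or $\eta$.

**Step 2: the link.** The actions are $1,\dots,n$. The regimes are *countdown* regimes $1,\dots,D$, one *hub* for each $\xi\in\Xi$, and an absorbing regime $*$. Assign the following weights.

| From | Packet | To | Weight |
|---|---|---|---|
| countdown $j\ge2$ | dropped | countdown $j-1$ | $1$ |
| countdown $1$, or any hub | passed | each hub | $\omega/\lvert\Xi\rvert$ |
| countdown $1$ | passed | countdown $j$ | $[G-\omega W]_j$ |
| hub $\xi$, action $a$ | passed | countdown $j$ | $[G_a-\omega W]_j$ |
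| hub $\xi$, action $a$ | dropped | countdown $j$ | $[H_{\xi,a}]_j$ |

Choose $r\ge1$, independent of $\Xi$ and $\eta$, so that the total weight leaving any regime under any action is at most $r^2$. The transition probabilities are the weights divided by $r^2$. With the remaining probability, the packet passes and the link enters $*$, where it passes all later packets.

To obtain the form in Section 2.1, split each countdown regime into a copy entered by a pass and a copy entered by a drop. Then every $q_i$ is $0$ or $1$. We need not distinguish the copies below.

Put $U_j=\tau_j$, $U_\xi=W$ and $U_*=0$. With $w=Ax+Bu$, the table gives
$$r^2\,\mathbb E\,U_{s^+}(x^+)=\begin{cases}U_j(x)&\text{at countdown }j\ge2,\\ G(w)&\text{at countdown }1,\\ W(x)+G_a(w)-G_a(R_\xi Ax)&\text{at hub }\xi\text{ under action }a.\end{cases}\tag{15}$$

Define the *nominal controller* as follows:

- At countdown $j\ge2$, it uses $u=0$.
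- At countdown $1$, it chooses $w=\sigma(Ax)(1,0)$.
- At hub $\xi$, it chooses $w=R_\xi Ax$.
- At $*$, it chooses $w=\sigma(Ax)w_*$, where $\sigma(w_*)=1$ and $\sigma(Aw_*)=0$. This brings the state to zero in two steps.

By (15), this controller makes $r^{2t}U_{s^t}(x^t)$ a martingale against any jammer.

**Step 3: $\rho\ge1/r$.** Start at countdown $1$ with $\tau_1(x^0)>0$. The jammer computes the trajectory $\bar x^t$ that the nominal controller would produce under the observed events. At every hub, $\bar x^t$ is a multiple of $(1,y)$ for some $y\in Y$. At hub $\xi$, the jammer uses a mixture $p$ with $v(p)=\psi_\xi(y)$.

Let $x^t$ be the trajectory of any deterministic controller under the same events. Use the same symbol for a quadratic form and its symmetric bilinear form. Since (15) is an identity between quadratic forms in $(x,u)$, it can be polarized.

At countdown $1$, we have $G(\bar w,w)=\sigma(A\bar x)\sigma(Ax)=U_1(\bar x,x)$. At a hub, the polarized right side, averaged over actions, is
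$$W(\bar x,x)+\sum_ap_aG_a(\bar w,\,w-R_\xi Ax).$$
The sum vanishes by (12), because $\bar w$ is a multiple of $(1,v(p))$ and $\sigma(w-R_\xi Ax)=0$. Consequently,
$$r^{2t}\,\mathbb E\,U_{s^t}(\bar x^t,x^t)=\tau_1(x^0)=r^{2t}\,\mathbb E\,U_{s^t}(\bar x^t).$$
The Cauchy–Schwarz inequality gives $\mathbb E\,U_{s^t}(x^t)\ge r^{-2t}\tau_1(x^0)$. Conditioning on the controller's private randomness extends this to all controllers. Hence $\rho\ge1/r$.

**Step 4: exploiting a blind jammer.** Let $h\ge2$. For a word $(\xi_1,\dots,\xi_h)\in\Xi^h$, put $y_0=0$ and $y_i=\psi_{\xi_i}(y_{i-1})$. Suppose that

- $|\Xi|^{h-1}\ge2M$, and
- distinct words with the same last letter have endpoints $y_h$ at least $\Delta$ apart.

We claim that, for some $c_0\in(0,1)$ depending only on $n$,
$$1-\rho_M/\rho\ge c_0^h\Delta^2.\tag{16}$$

Fix a blind jammer $J$ with at most $M$ memory states. Use the nominal controller with one exception. When countdown $1$ has been followed by exactly $h$ consecutive hubs, the last being the current regime, choose
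$$w=\sigma(Ax)(1,v(p)),\qquad p=p(\cdot\,|s^t,z^t).$$
Put $X_t=r^{2t}U_{s^t}(x^t)$, and let $\mathbb E_t$ denote expectation given the history up to and including $(x^t,s^t,z^t)$. By (12) and (15), at an exceptional time,
$$X_t-\mathbb E_tX_{t+1}=r^{2t}\sigma(Ax^t)^2\,\|y_h-v(p)\|^2.\tag{17}$$
At all other times the left side is zero. Thus $X_t$ is a nonnegative supermartingale.

Suppose $s^t$ is countdown $1$, so that $X_t=r^{2t}\sigma(Ax^t)^2$. Each word of $h$ hubs follows with probability $(\omega/(r^2|\Xi|))^h$, whatever the actions. Along it, (13) gives
$$|\sigma(Ax^{t+h})|=|\sigma(Ax^t)|\prod_{i=0}^{h-1}|g(y_i)|\ge L^{-h}|\sigma(Ax^t)|.$$
For a fixed last letter, the jammer has at most $M$ values of $v(p)$. Each is at distance less than $\Delta/2$ from at most one endpoint. So for at least half of the words, $\|y_h-v(p)\|\ge\Delta/2$ in every memory state. By (17),
$$\mathbb E_tX_{t+h+1}\le(1-2\chi)X_t,\qquad\chi=(\omega/L^2)^h\Delta^2/16.\tag{18}$$

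Now let $s^t$ be arbitrary, and let $t_1\ge t$ be the first visit to countdown $1$. Then
$$\mathbb E_t\big[X_{t_1}\mathbf 1_{\{t_1\le t+D\}}\big]\ge X_t/2.$$
Indeed, from a countdown regime the left side equals $X_t$. From a hub, the transitions that drop the packet already contribute at least $X_t/2$, by (14). At $*$, both sides are zero.

Combining this with (18) by optional stopping gives
$$\mathbb E_tX_{t+T}\le(1-\chi)X_t,\qquad T=D+h+1.\tag{19}$$

It remains to pass from $U$ to the norm of the state. Our controller always has $\|x^{t+1}\|=O(\|x^t\|)$. At a hub or at countdown $1$, it also has $\|x^{t+1}\|^2=O(U_{s^t}(x^t))$.

Let $t\ge D+1$. If $s^{t-2}=*$, then $x^t=0$. Otherwise, one of $s^{t-D-1},\dots,s^{t-2}$ is a hub or countdown $1$. In both cases, for a constant $C_3$,
$$\|x^t\|^2\le C_3\sum_{j=t-D-1}^{t-2}U_{s^j}(x^j).$$
Together with (19) and Step 3, this yields
$$\rho(J)\le r^{-1}(1-\chi)^{1/(2T)}\le\Big(1-\frac{\chi}{2T}\Big)\rho.$$
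Since $T=D+h+1$, inequality (16) follows.

**Step 5: choice of parameters.** Put $\beta=\delta/\sqrt d$. For an integer $k\ge2$, take
$$\Xi=(\beta/k)\{1,\dots,k\}^d.$$
These $k^d$ points have norm at most $\delta$ and are at least $\beta/k$ apart.

For (i), take $h=2$, $\eta=\delta/L$ and $k=\lceil(2M)^{1/d}\rceil\le3M^{1/d}$. By (13), we may use $\Delta=\eta\beta/(Lk)$. Then (16) gives $1-\rho_M/\rho\ge c_nM^{-2/d}$.

For (ii), fix $k$ independently of $M$, and take $\eta=\beta/(4Lk)$. Each $\psi_\xi(Y)$ lies within $\beta/(4k)$ of $\xi$. So if two words last differ at position $i$, their points $y_i$ are at least $\beta/(2k)$ apart. Each later letter multiplies this distance by at least $\eta/L$. We may therefore use $\Delta=(\beta/(4L^2k))^h$ for every $h$.

Given $M$, take $h=1+\lceil\log(2M)/(d\log k)\rceil$. With $c_1=c_0\beta^2/(16L^4)$, inequality (16) gives
$$1-\frac{\rho_M}{\rho}\ge\Big(\frac{c_1}{k^2}\Big)^h\ge\Big(\frac{c_1}{k^2}\Big)^2(2M)^{-\alpha_k},\qquad\alpha_k=\frac1d\Big(2+\frac{\log(1/c_1)}{\log k}\Big).$$
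The constant $c_1$ does not depend on $k$, so $\alpha_k\to2/d$. Any $k$ with $\alpha_k\le\alpha$ proves (ii). $\square$
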